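# A SHORT PROOF, AND A CORRECTION, OF THE V KERNEL THEOREM FOR DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In what sense does a diffusion model trained on finitely many samples follow a noisy version of the probability flow ODE? The main theorem of *High variance score function estimates help diffusion models generalize* gives an answer for linear score estimators. With $N$ samples and step size $\Delta t$, in the limit where $N\Delta t=c\gg1$, the average model is approximately equivalent to an SDE whose noise covariance is an explicit "V kernel". We prove this under the original hypotheses, with error $O(1/c)$, using only the law of large numbers, Grönwall's inequality and Taylor's theorem. The proof also shows that the stronger reading of the theorem, in which the noise survives the limit, is false. We then prove a replacement for that reading under a moment condition. The V kernel gives the leading effect of finite training once $c$ is replaced by $N/\log N$, up to two explicit terms that vanish when the features can represent the score.

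## 1 INTRODUCTION

Denoising score matching (DSM; Vincent, 2011) fits a target whose variance diverges at small times. How much of this variance reaches the generated samples?

Theorem 1 of the paper named above, which we cite as HV, describes its effect by a noise term in the probability flow ODE (Song et al., 2021). The argument there represents the sampler by a path integral, computes covariances and higher moments of the regression matrices, truncates a cumulant expansion, and converts the result into an SDE.

None of these steps is needed. The V kernel has finite rank, so the SDE is the ordinary sampler run with Gaussian weights. The trained model is the same sampler run with least-squares weights. Comparing them means evaluating one smooth function at two random matrices.

HV does not define "approximately equivalent", and the definition matters.

- If it means that the limiting error is small for large $c$, the theorem is true. We prove it for all the features and data distributions for which HV's statement is defined, and find the leading error exactly (Theorem 1).
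- If it means that the error is small *compared with the effect of the noise*, which is what HV's conclusions about generalization require, the theorem is false (Corollary 1.1).
- A statement of this stronger kind does hold at a different noise strength (Theorem 2).

The closest related work is Vastola (2025), which also derives V kernels by path integrals, neglecting higher cumulants. It lets the number of features grow with the sample size, and notes that its kernel vanishes otherwise. That remark anticipates our negative conclusion. We know of no earlier rigorous treatment of HV's statement, or of the expansion in Theorem 2. In related directions, Chewi et al. (2025) prove asymptotic normality of an idealized DSM estimator, and Raju & Zhang (2026) find a logarithmic small-time divergence in the DSM loss itself.

Our tools are classical. They are the weight-space view of Gaussian processes (Rasmussen & Williams, 2006), the delta method for moments (Cramér, 1946; Oehlert, 1992), and truncation of heavy-tailed sums (Feller, 1971). Logarithmic corrections at borderline tail exponents are also well known (Lam et al., 2011).

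## 2 MATHEMATICAL FORMULATION

**Diffusion models.** Write $T=t_{max}$ and $h=\Delta t$. As in HV, $\beta_t$ and $g_t$ are smooth and positive on $[0,T]$, and

$$\alpha_t=e^{-\int_0^t\beta_v\,dv},\qquad \sigma_t^2=\int_0^t g_v^2\alpha_v^2\,dv,\qquad x_t=\alpha_tx_0+\sigma_t\epsilon,$$

where $\epsilon\sim\mathcal N(0,I)$ is independent of the data point $x_0\in\mathbb R^D$. All we use about $\sigma$ is that $\sigma_t^2/t$ extends to a positive continuous function on $[0,T]$, with value $g_0^2$ at $0$. Training times have density $\sigma_t^2/Z$, where $Z=\int_0^T\sigma_t^2dt$. Set

$$a_t=\frac{g_t^2}{2\sigma_t},\qquad \gamma=\frac1{g_0^2Z}.$$

**Linear score estimators.** The estimator is $W\phi(x,t)/\sigma_t$, with $\phi=(1,\phi_1,\dots,\phi_F)^\top$. We assume that $\phi$ and its $x$-derivatives of all orders are continuous on $\mathbb R^D\times[0,T]$, which is weaker than HV's smoothness assumption. HV's square-integrability assumption makes the matrices

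$$\bar K=\mathbb E\big[\phi(x_t,t)\phi(x_t,t)^\top/\sigma_t^2\big],\qquad \bar K(0)=\mathbb E\big[\phi(x_0,0)\phi(x_0,0)^\top\big]$$

finite, and HV's statement presupposes that $\bar K$ is invertible.

The DSM loss of one sample is $|W\phi+\epsilon|^2/(2\sigma_t^2)$. Let $\bar J=\mathbb E[\epsilon\phi^\top/\sigma_t^2]$, and let $\hat J,\hat K$ be the averages corresponding to $\bar J,\bar K$ over the first $N$ of a sequence of independent samples. The optimal and trained weights are

$$W^*=-\bar J\bar K^{-1},\qquad \hat W=-\hat J\hat K^{-1}.\tag{1}$$

If $\hat K$ is singular, $\hat W$ may be any measurably chosen minimizer. The optimal score estimator is $s_*=W^*\phi/\sigma_t$.

**Sampling.** Fix a starting point $x_T$. The probability flow ODE is $\dot x=-b(x,t,W)$, where $b=\beta_tx+a_tW\phi(x,t)$. For $h=T/n$, its Euler scheme is

$$X_n=x_T,\qquad X_{j-1}=X_j+h\,b(X_j,jh,W),\qquad \Phi_h(W):=X_0.\tag{2}$$

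Let $\Phi_0(W)$ be the endpoint of the exact solution, or $0$ if that solution blows up. As HV does in defining the optimal output distribution, we take the solution for $W^*$ to exist on $[0,T]$. Put

$$x_*=\Phi_0(W^*),\qquad \hat X=\Phi_h(\hat W).$$

The law of $\hat X$ is HV's average learned distribution $\mathbb E[q(\cdot\,|x_T,\theta)]$.

**The V kernel SDE.** HV compares $\hat X$ with the output of the backwards-time equation

$$\dot x=-\beta_tx-\tfrac12g_t^2s_*(x,t)+\xi(x,t),\tag{3}$$

where $\xi$ is a centered Gaussian field (HV retains two cumulants) with covariance

$$V_{ij}(x,t,x',t')=\frac{\delta_{ij}}c\,a_ta_{t'}\,\phi(x,t)^\top S\,\phi(x',t'),\qquad S=\gamma\bar K^{-1}\bar K(0)\bar K^{-1}.\tag{4}$$

## 3 NOISY DYNAMICS AND NOISY WEIGHTS: INTUITION

What kind of noise has covariance (4)? Let $G$ be a $D\times(F+1)$ matrix with independent $\mathcal N(0,S)$ rows. The field

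$$\xi(x,t)=-c^{-1/2}a_t\,G\,\phi(x,t)$$

is centered and Gaussian, and its covariance is exactly (4). Inserting it into (3) gives the probability flow ODE with weights $W^*+G/\sqrt c$. Simulating the SDE therefore returns

$$X^c=\Phi_h\big(W^*+G/\sqrt c\big).\tag{5}$$

The scheme evaluates the noise at the start of each backward step, which is the Itô convention. No Itô correction arises, since for fixed $G$ the equation is an ODE.

Identity (5) replaces the path integral, and it makes the theorem easy to see. The weights $W^*+G/\sqrt c$ are near $W^*$ because $c$ is large. The weights $\hat W$ are near $W^*$ because $N$ is large. Infinite variance does not interfere, as the law of large numbers needs only a finite mean.

## 4 MAIN THEORETICAL RESULTS

A *test function* is a bounded $C^3$ function $f:\mathbb R^D\to\mathbb R$. We write $u_h=f\circ\Phi_h$, and $u_h',u_h''$ for its derivatives at $W^*$. The bounded Lipschitz distance $d(X,X')$ is the supremum of $|\mathbb Ef(X)-\mathbb Ef(X')|$ over 1-Lipschitz $f$ with $|f|\le1$. Constants may depend on the model and on $x_T$, but never on $N$, $h$ or $c$.

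**Theorem 1 (The average learned distribution is approximately that of the V kernel SDE)** *Let $N\to\infty$ and $h\to0$ with $Nh=c$. Then*

$$\limsup\, d(\hat X,X^c)\le Cc^{-1/2}.\tag{6}$$

*For each test function the error is $O(1/c)$. More precisely, with $L_f=\frac12\mathbb E\,u_0''[G,G]$,*

$$\limsup\,\Big|\mathbb Ef(X^c)-\mathbb Ef(\hat X)-\frac{L_f}c\Big|\le C_f\,c^{-3/2}.\tag{7}$$

*Both bounds also hold if the SDE is solved exactly. Moreover, $\hat X\to x_*$ almost surely.*

The proof is in Appendix B, and uses one elementary fact about Euler's method, proved in Appendix A. It works at any relative rate of $N$ and $h$.

Now take $f(x)=1-e^{-|x-x_*|^2}$. Then $\mathbb Ef(\hat X)\to0$, while $L_f=\mathbb E|\Phi_0'(W^*)[G]|^2$. This gives the following.

**Corollary 1.1 (The noise does not survive the limit)** *Suppose that $\Phi_0'(W^*)[G]$ is not almost surely zero, so that the noise affects the output to first order. Then the error $O(1/c)$ cannot be improved to $o(1/c)$. The noiseless optimal sampler, by contrast, has limiting error zero.*

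Section 5.2 gives an explicit instance.

Does the V kernel describe any real effect of training? It does, at a smaller scale. Define the following functions of the data point:

$$\varphi=\phi(x_0,0),\qquad \psi=\bar K^{-1}\varphi,\qquad m=W^*\varphi.$$

Define a matrix $M$ and a centered Gaussian matrix $\tilde G$ by

$$M=\gamma\,\mathbb E\big[(\varphi^\top\psi)\,m\psi^\top\big],\qquad \mathbb E\big[\tilde G_{ik}\tilde G_{j\ell}\big]=\gamma\,\mathbb E\big[(\delta_{ij}+m_im_j)\psi_k\psi_\ell\big].\tag{8}$$

**Theorem 2 (Finite training adds noise of variance proportional to $\log N/N$)** *Assume in addition that $\sup_t\mathbb E|\phi(x_t,t)|^{4+\delta}<\infty$ for some $\delta>0$, and put $\eta=(\log N)/N$. For each test function, as $N\to\infty$ and uniformly over sufficiently small $h\ge0$,*

$$\mathbb Ef(\hat X)=u_h(W^*)+\eta\Big(u_h'[M]+\tfrac12\mathbb E\,u_h''[\tilde G,\tilde G]\Big)+o(\eta),\tag{9}$$

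*and consequently*

$$\mathbb Ef(\hat X)=\mathbb Ef\Big(\Phi_h\big(W^*+\eta M+\sqrt\eta\,\tilde G\big)\Big)+o(\eta).\tag{10}$$

The proof is in Appendix C. By Section 3, the right side of (10) describes an SDE of the form (3), with score $s_*+\eta M\phi/\sigma_t$ and noise $-\sqrt\eta\,a_t\tilde G\phi$. Here the error is of smaller order than the noise variance.

### 4.1 SPECIAL CASES

If $m=0$ almost surely, then $M=0$ and $\tilde G$ has the law of $G$, so HV's kernel is recovered.

**Corollary 2.1 (Well-specified models follow the V kernel SDE with $c=N/\log N$)** *In the setting of Theorem 2, suppose $m=0$ almost surely. This holds whenever $s_*$ is the true score. Then*

$$\mathbb Ef(\hat X)=\mathbb Ef(X^{c_N})+o(1/c_N),\qquad c_N=N/\log N.$$

The claim about the true score is checked in Appendix C.3. One example is $\mathcal N(0,I)$ data with features $\phi=(1,\ \sigma_tx/(\alpha_t^2+\sigma_t^2))$.

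## 5 INTERPRETING THE CORRECTION

### 5.1 ORIGIN OF THE LOGARITHM

The summands of $\hat J$ have size $\sigma_t^{-2}$, and times have density $\sigma_t^2/Z$. Their second moment is therefore governed by $\int\sigma_t^{-2}dt$, whose discretization is

$$\sum_{j=1}^n\frac h{\sigma_{jh}^2}\sim\frac1{g_0^2}\log\frac1h.$$

Proposition 3 of HV has $1/(g_0^2h)$ in this place, which is the size of the first term without the cell width $h$. This is the source of the scaling $Nh=c$.

That proposition also asserts that the summands of $\hat K$ have finite variance. However, the entry for the constant feature is $\sigma_t^{-2}$, whose variance is infinite. The fluctuations of $\hat K$ produce the terms involving $m$ in (8).

Drawing the training times from the Euler grid does not restore a nonvanishing noise term (Appendix C.3).

### 5.2 EXAMPLE: A CONSTANT FEATURE

Let $D=1$ and $\phi=1$. Then $W^*=0$, $\bar K=T/Z$ and $\bar K(0)=1$. Solving the linear ODE gives

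$$\Phi_0(w)=x_T/\alpha_T+\kappa w,\qquad \kappa=\int_0^T\frac{a_t}{\alpha_t}\,dt>0.$$

The SDE's output thus has law

$$\mathcal N\Big(\frac{x_T}{\alpha_T},\ \frac{\kappa^2Z}{g_0^2T^2c}\Big),$$

whereas the trained model's output converges to the point $x_T/\alpha_T$. The two limits differ for every finite $c$.

### 5.3 EXAMPLE: TWO DATA POINTS

Let $x_0=\pm1$ with equal probability, and $\phi=(1,x)^\top$. Then

$$W^*=(0,-w),\qquad w=\frac{\int_0^T\sigma_t\,dt}{\int_0^T(\alpha_t^2+\sigma_t^2)\,dt}>0.$$

Since $m^2=w^2$, the covariance of $\tilde G$ is $1+w^2$ times that of $G$. Replacing $c$ by $N/\log N$ is therefore not enough in general.

## 6 DISCUSSION AND CONCLUSION

Once the V kernel noise is written as a Gaussian perturbation of the weights, HV's approximation follows from the consistency of least squares. The same fact shows that a fixed linear model retains no training noise as $N\to\infty$. HV's underlying idea nevertheless has a precise form. Small times raise the effect of finite training from the usual order $1/N$ to order $\log N/N$, and for well-specified models the V kernel gives its coefficient.

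Our results have several limits. (i) The features are fixed, so the growing models of Vastola (2025) are not covered. (ii) Theorem 2, unlike Theorem 1, needs more moments than HV assumes. (iii) Theorem 2 concerns fixed test functions, and is not a central limit theorem for rescaled fluctuations. (iv) As in HV, training is exact minimization.

## REFERENCES

HV. *High variance score function estimates help diffusion models generalize.* Manuscript.

S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

H. Cramér. *Mathematical Methods of Statistics.* Princeton University Press, 1946.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

H. Lam, J. Blanchet, D. Burch and M. Z. Bazant. Corrections to the central limit theorem for heavy-tailed probability densities. *Journal of Theoretical Probability*, 2011.

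G. W. Oehlert. A note on the delta method. *The American Statistician*, 1992.

A. Raju and K. Zhang. The loss floor of denoising score matching: Fisher geometry from Schrödinger bridges. arXiv:2608.23916, 2026.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning.* MIT Press, 2006.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

J. J. Vastola. Generalization through variance: how noise shapes inductive biases in diffusion models. *ICLR*, 2025. arXiv:2504.12532.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

## A THE SAMPLER DEPENDS SMOOTHLY ON ITS WEIGHTS

The following is the usual convergence proof for Euler's method. We include it because $a_t$ has an integrable singularity at $0$.

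**Proposition 3 (Smooth convergence of the sampler)** *There is a closed ball $\mathcal B$ centered at $W^*$ such that $\Phi_h\to\Phi_0$ in $C^3(\mathcal B)$ as $h\to0$.*

*Proof.* Let $\rho$ bound the norm of the optimal trajectory. Multiply $b$ by a smooth, compactly supported function of $x$ that equals $1$ for $|x|\le\rho+2$, and restrict to $|W-W^*|\le1$. Now $b$ and each of its $(x,W)$-derivatives are bounded by a constant times $t^{-1/2}$. In particular, the modified ODE has a unique solution $y(t)$, continuous on $[0,T]$.

Put $\omega_j=h(jh)^{-1/2}$, so that $\sum_j\omega_j\le2\sqrt T$. For nonnegative $e_j,d_j$, iteration gives Grönwall's inequality:

$$e_n=0,\quad e_{j-1}\le(1+C\omega_j)e_j+d_j\quad\Longrightarrow\quad\max_je_j\le e^{2C\sqrt T}\sum_jd_j.\tag{11}$$

First apply (11) with

$$e_j=|X_j-y(jh)|,\qquad d_j=\int_{(j-1)h}^{jh}\big|b(y(jh),jh,W)-b(y(t),t,W)\big|\,dt.$$

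The integrand tends to zero for each $t>0$ and is at most $Ct^{-1/2}$. By dominated convergence, $\max_je_j\to0$ for each $W$.

Next differentiate (2) $k\ge1$ times in $W$. If the derivatives of orders $1,\dots,k-1$ are uniformly bounded, then (11) applies with $e_j=|\partial_W^kX_j|$ and $d_j=C_k\omega_j$. By induction, derivatives of each order are bounded uniformly in $j$, $h$ and $W$. The Arzelà–Ascoli theorem upgrades pointwise convergence of $\Phi_h$ to convergence in $C^3$.

Finally, convergence at $W^*$ and the bound for $k=1$ give $\max_j|X_j|\le\rho+1$ for small $h$ and all $W$ in a small ball $\mathcal B$. The limiting trajectories obey the same bound, so the cutoff has no effect there. ∎

## B PROOF OF THE MAIN THEOREM

**The trained model.** The summands of $\hat K$ are integrable by hypothesis. So are those of $\hat J$, by Cauchy–Schwarz, because $\mathbb E[|\epsilon|^2/\sigma_t^2]=DT/Z$. The strong law of large numbers and (1) give $\hat W\to W^*$ almost surely. By Proposition 3, $\hat X\to x_*$ almost surely. Hence $d(\hat X,x_*)\to0$ and $\mathbb Ef(\hat X)\to f(x_*)$.

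**The SDE.** If a function $H$ is bounded everywhere and is $C^3$ on a closed ball centered at $z$, then for *all* $U$,

$$\big|H(z+U)-H(z)-H'(z)[U]-\tfrac12H''(z)[U,U]\big|\le C|U|^3.\tag{12}$$

Inside the ball this is Taylor's theorem. Outside it, each term on the left is at most a constant times $|U|^3$. The constant depends only on the radius, on $\sup|H|$ and on the $C^3$ norm on the ball.

By Proposition 3, (12) applies to $u_h$ at $W^*$, uniformly for small $h\ge0$. Take $U=G/\sqrt c$ and use (5) and $\mathbb EG=0$:

$$\mathbb Ef(X^c)=u_h(W^*)+\frac1{2c}\mathbb E\,u_h''[G,G]+O(c^{-3/2}).$$

Since $u_h(W^*)\to f(x_*)$ and $u_h''\to u_0''$, this proves (7).

If instead $f$ is 1-Lipschitz with $|f|\le1$, the same two cases give $|u_h(W^*+U)-u_h(W^*)|\le C|U|$, with $C$ independent of $f$. Thus $d(X^c,\Phi_h(W^*))\le C\,\mathbb E|G|/\sqrt c$, which proves (6). Taking $h=0$ in these two estimates covers the exactly solved SDE. ∎

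## C PROOF OF THE CORRECTED EXPANSION

### C.1 MOMENTS OF THE TRUNCATED SAMPLE MEAN

With $\phi=\phi(\alpha_tx_0+\sigma_t\epsilon,t)$, define the pair of matrices

$$A_t=\big((\epsilon+W^*\phi)\phi^\top,\ \phi\phi^\top\big),$$

regarded as one vector. Then $A_t\to A_0$ almost surely as $t\to0$, and $\sup_t\mathbb E|A_t|^p<\infty$ for $p=2+\delta/2$. In particular, the variables $|A_t|^2$ are uniformly integrable.

Let $Y=A_t/\sigma_t^2$, where $t$ is a random training time. By (1), its mean is $\mu=(0,\bar K)$. Markov's inequality at each $t$ gives

$$\mathbb P(|Y|>z)\le C\int_0^\infty t\min\{1,(zt)^{-p}\}\,dt\le\frac{C'}{z^2}.$$

Set $Y'=Y\,\mathbf 1\{|Y|\le N\}$. This tail bound and its integrals yield

$$\mathbb P(Y\ne Y')=O(N^{-2}),\qquad|\mathbb EY'-\mu|=O(N^{-1}),\qquad\mathbb E|Y'|^4=O(N^2).\tag{13}$$

The second moment is

$$\mathbb E[Y'\otimes Y']=\frac1Z\int_0^T\frac{Q_N(t)}{\sigma_t^2}\,dt,\qquad Q_N(t)=\mathbb E\big[A_t\otimes A_t\,\mathbf 1\{|A_t|\le N\sigma_t^2\}\big].$$

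The range $t<T/N$ contributes at most $Z^{-1}\int_0^{T/N}N^2\sigma_t^2\,dt=O(1)$. On the rest, substitute $t=TN^{-v}$ to get

$$\frac{\log N}Z\int_0^1\frac t{\sigma_t^2}\,Q_N(t)\,dv.$$

For each $v\in(0,1)$ we have $t\to0$ and $N\sigma_t^2\to\infty$. The integrand is uniformly bounded, and by uniform integrability it tends to $g_0^{-2}\mathbb E[A_0\otimes A_0]$. Therefore

$$\mathbb E[Y'\otimes Y']=\gamma\log N\;\mathbb E[A_0\otimes A_0]+o(\log N).\tag{14}$$

Let $U=N^{-1}\sum_kY_k'-\mu$, where $k$ runs over the training samples. By independence, (13) and (14),

$$\mathbb EU=O(1/N),\qquad\mathbb E[U\otimes U]=\gamma\eta\,\mathbb E[A_0\otimes A_0]+o(\eta).\tag{15}$$

Expanding the fourth power of the centered sum gives

$$\mathbb E|U|^4\le C\Big(\frac{\mathbb E|Y'|^4}{N^3}+\frac{(\mathbb E|Y'|^2)^2}{N^2}+|\mathbb EU|^4\Big)=O(1/N).\tag{16}$$

By Cauchy–Schwarz,

$$\mathbb E|U|^3\le\big(\mathbb E|U|^2\,\mathbb E|U|^4\big)^{1/2}=O\big(\sqrt{\log N}/N\big)=o(\eta).\tag{17}$$

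### C.2 EFFECTIVE DRIFT AND NOISE

Define $H(R,K)=u_h(W^*-RK^{-1})$ for invertible $K$, and $H=0$ otherwise. By Proposition 3, $H$ satisfies (12) at $\mu$, uniformly for small $h$.

The untruncated sample mean of $Y$ is $(\hat J+W^*\hat K,\hat K)$. By (1), $f(\hat X)=H(\mu+U)$ unless some sample is truncated or $\hat K$ is singular. The first event has probability $O(1/N)$ by (13). Outside it, the second forces $|U|\ge\lambda_{\min}(\bar K)$, which has probability $O(1/N)$ by (16). Since $f$ is bounded, (12), (15) and (17) give

$$\mathbb Ef(\hat X)=u_h(W^*)+\frac{\gamma\eta}2\,\mathbb E\,H''(\mu)[A_0,A_0]+o(\eta).\tag{18}$$

Write $r=\epsilon+m$, so that $A_0=(r\varphi^\top,\varphi\varphi^\top)$. Along the line $\mu+\tau A_0$, the argument of $u_h$ is

$$W^*-\tau r\varphi^\top(\bar K+\tau\varphi\varphi^\top)^{-1}=W^*-\tau\,r\psi^\top+\tau^2(\varphi^\top\psi)\,r\psi^\top+O(\tau^3).$$

It follows that

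$$\tfrac12H''(\mu)[A_0,A_0]=u_h'\big[(\varphi^\top\psi)\,r\psi^\top\big]+\tfrac12u_h''\big[r\psi^\top,r\psi^\top\big].$$

Given $x_0$, the vector $r$ has mean $m$ and second moment $I+mm^\top$. Taking expectations and using (8) turns (18) into (9).

Finally, apply (12) to $u_h$ with increment $\eta M+\sqrt\eta\,\tilde G$. The expectation on the right of (10) then has the expansion (9), with error $O(\eta^{3/2})$. This proves (10). ∎

### C.3 WELL-SPECIFIED MODELS AND DISCRETE TRAINING TIMES

**Well-specified models.** Differentiating the Gaussian convolution that defines the density of $x_t$ shows that the true score satisfies $\sigma_ts(x_t,t)=-\mathbb E[\epsilon\,|\,x_t]$. If $s_*=s$, then $v_t=W^*\phi(x_t,t)$ therefore obeys

$$\mathbb E|v_t|^2=-\mathbb E[\epsilon\cdot v_t].$$

Let $t\to0$. By uniform integrability and independence, $\mathbb E|m|^2=-\mathbb E[\epsilon\cdot m]=0$. This completes the proof of Corollary 2.1.

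**Discrete training times.** Keep the moment assumption of Theorem 2, but draw $t=jh$ with probability $h\sigma_{jh}^2/Z_h$, where $Z_h=\sum_jh\sigma_{jh}^2\to Z$. The map $t\mapsto\mathbb EA_t$ is continuous by uniform integrability. With $Nh=c$ we obtain

$$\mathbb EY=\frac1{Z_h}\sum_{j=1}^nh\,\mathbb EA_{jh}\to\mu,\qquad\mathbb E|Y|^2\le C\sum_{j=1}^n\frac1j=o(N).$$

By Chebyshev's inequality the sample mean of $Y$ tends to $\mu$ in probability, and so $\hat W\to W^*$ in probability. Appendix B then gives Theorem 1 and Corollary 1.1 for this scheme too, with convergence in probability in place of almost sure convergence.
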